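# AN EXISTENCE THEOREM FOR NONLINEAR COMPLEMENTARITY PROBLEMS WITH REFLECTION SYMMETRY

Claude

*Autonomous unpublished manuscript*

We study the complementarity problem for a continuous map $F=G+h$ on a closed convex cone, where $G$ commutes with a finite reflection group preserving the cone and $h$ is constant on the orbits of the group. Given an a priori bound on solutions, the coercivity and regularity conditions of Parida and Roy need to be checked only on the vectors fixed by the group. This follows from an existence theorem for a family of *chamber indices*, which can force a solution when the usual topological index is zero. For homogeneous $R_0$-functions on proper cones of dimension at least four, our criterion is the weakest one that is invariant under symmetric deformations and gives solvability for all constant terms.

## 1. INTRODUCTION

Let $K$ be a closed convex cone in $V=\mathbb R^n$, with dual cone $K^*$, and let $F:K\to V$ be continuous. The nonlinear complementarity problem asks for a point $x$ with

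$$x\in K,\quad F(x)\in K^*,\quad \langle x,F(x)\rangle=0. \qquad\ldots(1)$$

For $K=\mathbb R^n_+$, Parida and Roy (1982) solved (1) when $G=F-F(0)$ is coercive, or homogeneous and regular. Their work follows Karamardian (1972) and Moré (1974). Such conditions were later absorbed into the theory of exceptional families (Isac, Bulavski and Kalashnikov 1997) and into degree theory. When $G$ is a homogeneous $R_0$-function, the most general criterion known to us is that $G$ have nonzero index. It is due to Gowda (2017) for polynomials and to Gowda and Sossa (2019) for continuous maps. Matrices of index zero whose problems are solvable for every constant term are known (Howe 1983), but this criterion does not account for them.

We improve these theorems when $G$ commutes with a group of reflections of $K$. On the orthant this means that $G$ treats some of the variables alike. The constant term is arbitrary, so neither the problem nor its solutions need be symmetric. There are three results.

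* Theorem 1 gives a solution from an a priori bound and one nonzero chamber index. It contains the theorems of Parida and Roy and, on cones, the nonzero index criterion. For example, a homogeneous $R_0$-function on $\mathbb R^n_+$ that commutes with all permutations and is positive at $(1,\dots,1)$ gives a solvable problem for every constant term, although its index may be zero.
* Theorem 2 is a converse for homogeneous $R_0$-functions on proper cones with $n\ge4$. If all chamber indices vanish, a deformation preserving the symmetry and the $R_0$ property destroys solvability.
* Theorem 3 determines, for homogeneous $R_0$-functions on proper cones, all finite orthogonal symmetry groups for which regularity on the fixed vectors suffices.

Without reflections, Theorem 1 reduces to the known index criterion. We do not treat results that exchange the $R_0$ property for copositivity.

## 2. NOTATIONS AND PRELIMINARIES

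All maps are continuous, and $e=(1,\dots,1)$. The cone $K$ is *proper* if it has interior points and contains no line. The solution set of (1) is $\operatorname{SOL}(F)$. A *homogeneous $R_0$-function* is a map $G:K\to V$, positively homogeneous of some degree $\beta>0$, with $\operatorname{SOL}(G)=\{0\}$.

Let $\Pi$ be the metric projection onto $K$. The vector $\Pi z-z$ lies in $K^*$ and is orthogonal to $\Pi z$. The normal map (Robinson 1992) is

$$N_F(z)=F(\Pi z)+z-\Pi z .$$

Its zeros are the points $z=x-F(x)$ with $x\in\operatorname{SOL}(F)$, and then $x=\Pi z$.

Throughout, $\Gamma$ is a finite group of orthogonal maps preserving $K$, and $W$ is the normal subgroup generated by the reflections in $\Gamma$. Either group may be trivial. The fixed hyperplane of a reflection is its *mirror*.

For a subgroup $\Lambda$, let $V^\Lambda$ be its fixed subspace and $K^\Lambda=K\cap V^\Lambda$. A map $G$ is $\Lambda$-*equivariant* if $G(\gamma x)=\gamma G(x)$, and a map $h$ is $\Lambda$-*invariant* if $h(\gamma x)=h(x)$, for all $\gamma\in\Lambda$. Every constant map is invariant. If $G$ is equivariant, so is $N_G$, which therefore maps $V^\Lambda$ into itself.

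We call $G$ *regular on* $K^\Lambda$ if there is $d\in V^\Lambda$ such that

$$\langle d,x\rangle>0\quad\text{and}\quad x\notin\operatorname{SOL}(G+td)\ \text{ for all }t\ge0 \qquad\ldots(2)$$

for every nonzero $x\in K^\Lambda$.

The components of the complement of the mirrors are the *chambers*. We use the following facts (Humphreys 1990, Chapter 1). The group $W$ permutes the chambers simply transitively. The closure of a chamber meets each $W$-orbit exactly once. A chamber, which we now fix, has the form

$$C=\{z:\langle\alpha_j,z\rangle>0,\ 1\le j\le k\},$$

where the $\alpha_j$ are linearly independent and the reflections in the hyperplanes $\alpha_j^\perp$ generate $W$.

We use the linear coordinates $z=(a,y)$, where $a$ is the orthogonal projection of $z$ on $V^W$ and $y_j=\langle\alpha_j,z\rangle$. For $\sigma\in\{-1,1\}^k$ put

$$O_\sigma=\{(a,y):\sigma_jy_j>0\text{ for all }j\}.$$

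Let $n_\sigma\ge1$ be the number of chambers contained in $O_\sigma$.

Suppose that $G$ is $W$-equivariant and that $\operatorname{SOL}(G)$ has no point of norm $\rho>0$. Take $L>\max\{\|G(x)\|:x\in K,\ \|x\|\le\rho\}$ and put

$$\Omega=\{z:\|\Pi z\|<\rho,\ \|z-\Pi z\|<L\}.$$

This set is bounded, open and $\Gamma$-invariant, and $N_G\ne0$ on $\partial\Omega$. With $\deg$ denoting the Brouwer degree, the usual index is $\operatorname{ind}G=\deg(N_G,\Omega,0)$. If $G$ is $\Lambda$-equivariant, put

$$\operatorname{ind}^\Lambda G=\deg(N_G|_{V^\Lambda},\Omega\cap V^\Lambda,0),$$

a degree on the zero space being $1$. We define the *chamber indices* by

$$i_\sigma(G)=\deg(N_G,\Omega\cap C,v),\qquad v\in O_\sigma,\quad \|v\|<\min_{\partial\Omega}\|N_G\|. \qquad\ldots(3)$$

Since $N_G$ maps each hyperplane $y_j=0$ into itself, the image of $\partial(\Omega\cap C)$ misses this convex set of vectors $v$. Hence (3) is well defined and independent of $v$.

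By excision, none of these indices depends on $L$, nor on $\rho$ when $G$ is a homogeneous $R_0$-function. They are constant along equivariant homotopies having no solution of norm $\rho$. If $W$ is trivial, then $k=0$ and the only chamber index is $\operatorname{ind}G$.

The following congruence is classical (see Kushkuley and Balanov 1996). It is needed only for Theorem 3.

*Lemma 1* — Let a finite $p$-group $P$ act orthogonally on a Euclidean space $X$. Let $U$ be a bounded invariant open neighbourhood of $0$, and let $f:\overline U\to X$ be equivariant and nonzero on $\partial U$. Then

$$\deg(f,U,0)\equiv\deg(f|_{X^P},U\cap X^P,0)\pmod p.$$

PROOF : Induction, using a normal subgroup of order $p$, reduces the claim to $|P|=p$. By approximation and averaging we may take $f$ smooth. At a zero in $X^P$, the derivative preserves $X^P$ and $Y=(X^P)^\perp$. Adding a small vector of $X^P$, and then a small multiple of the projection on $Y$, makes these zeros nondegenerate.

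For odd $p$ the block on $Y$ has positive determinant. Indeed, its real generalized eigenspaces are $P$-invariant without nonzero fixed vectors, and so have even dimension. For $p=2$ signs are immaterial. Thus these zeros contribute the right-hand side modulo $p$.

The remaining zeros form a compact set on which $P$ acts freely. Transversality in the quotient makes them nondegenerate. They then fall into orbits of $p$ points with equal Jacobian signs. ∎

## 3. MAIN RESULTS

*Lemma 2* — Let $G$ be $W$-equivariant, and let $\operatorname{SOL}(G)$ have no point of norm $\rho$. Then

(a) $\operatorname{ind}^WG=\sum_\sigma\sigma_1\cdots\sigma_k\,i_\sigma(G)$;

(b) $\deg(N_G,\Omega\cap wC,v)=i_\sigma(G)$ if $w\in W$, $v$ is small and $w^{-1}v\in O_\sigma$;

(c) $\operatorname{ind}G=\sum_\sigma n_\sigma i_\sigma(G)$; and

(d) $\operatorname{ind}^\Lambda G=1$ if $G$ is $\Lambda$-equivariant and some $d\in V^\Lambda$ satisfies (2) for all $x\in K^\Lambda$ of norm $\rho$.

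PROOF : Write $N_G=(N_0,N_1,\dots,N_k)$ in the coordinates $(a,y)$. On the closure of $D=\Omega\cap C$ define

$$H_t=\Big(N_0,\ \big((1-t)|N_j|+ty_j\big)_{j=1}^k\Big),\qquad 0\le t\le1 .$$

If $H_t(z)=0$, then $N_G(z)=0$. This is clear for $t=0$. For $t>0$ we first get $y=0$, and hence $N_j=0$ for all $j\ge1$. So $H_t$ has no zero on $\partial\Omega\cap\overline D$. Also, the $y_j$-coordinate of $H_t$ vanishes where $y_j=0$. Therefore, for $v=(0,\varepsilon,\dots,\varepsilon)$ with $\varepsilon>0$ small,

$$\deg(H_0,D,v)=\deg(H_1,D,v). \qquad\ldots(4)$$

We have $H_0(z)=v$ exactly when $N_G(z)=(0,\varepsilon\sigma)$ for some $\sigma$. On the open set $D\cap N_G^{-1}(O_\sigma)$, the map $H_0$ is $N_G$ followed by a linear map of determinant $\sigma_1\cdots\sigma_k$. By additivity, the left side of (4) is the sum in (a).

The map $H_1=(N_0,y)$ is defined on all of $\overline\Omega$, has no zero on $\partial\Omega$, and takes the value $v$ only in $D$. So the right side of (4) is $\deg(H_1,\Omega,0)$. Since $z-H_1(z)\in V^W$, the reduction property of the degree identifies this with $\operatorname{ind}^WG$. This proves (a).

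Part (b) follows from $N_G=wN_Gw^{-1}$. For (c), take a small $v$ on no mirror. Its preimages lie on no mirror, and its orbit meets each chamber once. Now sum (b) over $W$.

For (d), choose $T\ge0$ with $\langle x,G(x)+Td\rangle>0$ for all $x\in K^\Lambda$ of norm $\rho$. Deform $G$ linearly to $G+Td$, and then linearly to the identity. No solution of norm $\rho$ occurs in $K^\Lambda$ along the way. The normal map of the identity is the identity, so $\operatorname{ind}^\Lambda G=1$. ∎

The terms in (c) may cancel. Our main theorem shows that a single nonzero term is enough.

*Theorem 1* — Let $F=G+h$, where $G$ is $W$-equivariant and $h$ is $W$-invariant. Suppose that, for some $\rho>0$,

$$\operatorname{SOL}(G+th)\text{ has no point of norm }\rho\quad(0\le t\le1). \qquad\ldots(5)$$

If $i_\sigma(G)\ne0$ for some $\sigma$, then (1) has a solution of norm less than $\rho$. Such a $\sigma$ exists in each of the following cases:

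(i) $\operatorname{ind}G\ne0$;

(ii) $\operatorname{ind}^WG\ne0$;

(iii) some $d\in V^W$ satisfies (2) for all $x\in K^W$ of norm $\rho$.

PROOF : Put $b(z)=-h(\Pi z)$. Then $b$ is $W$-invariant and $N_{G+th}=N_G-tb$. In defining $\Omega$, take $L$ larger than $\|G(x)\|+\|h(x)\|$ for all $x\in K$ with $\|x\|\le\rho$. By (5), $N_G\ne tb$ on $\partial\Omega$ for $0\le t\le1$.

Suppose that there is no solution of norm less than $\rho$. Then $N_G\ne b$ on $\overline\Omega$. For $w\in W$, the equation $N_G(z)=t\,wb(z)$ implies $N_G(w^{-1}z)=t\,b(w^{-1}z)$. Consequently, for every $w\in W$,

$$N_G(z)\ne t\,wb(z)\quad(z\in\partial\Omega,\ 0\le t\le1),\qquad N_G(z)\ne wb(z)\quad(z\in\overline\Omega). \qquad\ldots(6)$$

Choose a chamber $C'\subset O_\sigma$, and let $\varphi(v)$ be the unique point of the orbit $Wv$ in $\overline{C'}$. The map $\varphi$ is continuous, since it equals $w^{-1}$ on each of the finitely many closed sets $w\overline{C'}$. For $\varepsilon>0$ consider

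$$H_t(z)=N_G(z)-t\varphi(b(z))-(0,\varepsilon\sigma),\qquad z\in\overline{\Omega\cap C},\quad 0\le t\le1 .$$

Where $y_j=0$, the $y_j$-coordinate of $N_G(z)$ vanishes. As $\varphi$ takes its values in $\overline{O_\sigma}$, the $y_j$-coordinate of $H_t(z)$, multiplied by $\sigma_j$, is then at most $-\varepsilon$. So $H_t$ has no zero on the walls of $C$.

By (6) and compactness, for small $\varepsilon$ no $H_t$ vanishes on $\partial\Omega$, and $H_1$ vanishes nowhere. Hence

$$i_\sigma(G)=\deg(H_0,\Omega\cap C,0)=\deg(H_1,\Omega\cap C,0)=0,$$

contrary to hypothesis. The last assertion follows from Lemma 2. ∎

*Corollary 1* — Let $G$ be a $W$-equivariant homogeneous $R_0$-function of degree $\beta$. Suppose that $G$ is regular on $K^W$ or, more generally, has a nonzero chamber index. Then $\operatorname{SOL}(G+h)$ is nonempty and compact for every $W$-invariant $h$ with $h(x)=o(\|x\|^\beta)$ at infinity.

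PROOF : Suppose $x^i\in\operatorname{SOL}(G+t_ih)$, with $t_i\in[0,1]$ and $\|x^i\|\to\infty$. Dividing $G(x^i)+t_ih(x^i)$ by $\|x^i\|^\beta$ shows that any limit point of $x^i/\|x^i\|$ lies in $\operatorname{SOL}(G)$, which is impossible. So these solution sets are uniformly bounded, and Theorem 1 applies for large $\rho$. ∎

*Corollary 2* — Let $K=\mathbb R^n_+$ and $G=F-F(0)$. Divide the coordinates into blocks, and suppose that $G$ commutes with all permutations within blocks. Assume that the sets $\operatorname{SOL}(G+tF(0))$, $0\le t\le1$, are uniformly bounded. If there are arbitrarily large $\rho$ such that

$$\max_j x_jG_j(x)>0 \qquad\ldots(7)$$

for all $x\ge0$ of norm $\rho$ *that are constant on each block*, then (1) has a solution.

PROOF : The permutations within blocks form a group generated by transpositions, which are reflections. Condition (7) gives case (iii) of Theorem 1 with $d=e$. ∎

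*Remark 1* : Either hypothesis of Theorem 1 of Parida and Roy (1982) implies $\max_jx_jG_j(x)/\|x\|\to\infty$. This gives (7). It also gives the bound, since that quotient is at most $\|F(0)\|$ at a nonzero point of $\operatorname{SOL}(G+tF(0))$. Their theorem is thus contained in Corollary 2 with blocks of size one. With a single block, (7) concerns only the ray through $e$.

In their Theorem 2, the factor in $G(\lambda x)=c(\lambda)G(x)$ is continuous and multiplicative and tends to infinity, so it equals $\lambda^\beta$ with $\beta>0$. The remaining hypothesis says that $G$ is regular on $K$. In their Theorem 3, $G$ is copositive and $R_0$, hence regular. Both theorems, and the criterion of Gowda and Sossa on cones, follow from Corollary 1 with $W$ trivial.

*Example 1* : On $\mathbb R^n_+$ let $G_j(x)=s^\beta g(x_j/s)$ and $G(0)=0$, where $s=\sum_jx_j$, $\beta>0$ and $g:[0,1]\to\mathbb R$. Suppose that $1$ is not a sum of at most $n$ zeros of $g$, repetitions allowed. Then $G$ is an $R_0$-function. If $g(1/n)>0$, Corollary 1 gives $\operatorname{SOL}(G+q)\ne\emptyset$ for every $q$, whatever the sign of $g$ elsewhere.

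*Example 2* : The following matrix is, to our knowledge, Howe's (1983), and its solvability for constant terms is not new:

$$M=\begin{pmatrix}-4&3&3&6\\3&-4&3&6\\3&3&-4&6\\6&6&6&-4\end{pmatrix}.$$

On $\mathbb R^4_+$, let $x\in\operatorname{SOL}(M+te)$ with $t\ge0$, and put $s=x_1+x_2+x_3$. If $x_4>0$ and $x_j>0$ for some $j\le3$, then row 4 gives $x_4\ge3s/2$, so $(Mx)_j\ge5s>0$, which is impossible. The support $\{1,2,3\}$ is also impossible, because the first three components of $Mx$ then sum to $2s$.

There remain the empty support, the four singletons, with minor $-4$, and the three pairs in $\{1,2,3\}$, with minor $7$. Hence $M$ is $R_0$. For $t=1$ each of these supports carries one strictly complementary solution, whose local degree is the sign of the minor. Thus $\operatorname{ind}M=1-4+3=0$.

Let $W$ interchange $x_1$ and $x_2$. The solutions on its mirror are $0$, $(0,0,\frac14,0)$, $(0,0,0,\frac14)$ and $(1,1,0,0)$. Within the mirror their local degrees are $1,-1,-1,-1$; the last is the sign of $-4+3$. Thus $\operatorname{ind}^WM=-2$. By Corollary 1, (1) is solvable for $F(x)=Mx+h(x)$ whenever $h=o(\|x\|)$ is a symmetric function of $x_1$ and $x_2$.

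For the converse we need an equivariant form of Hopf's argument for cancelling preimages. Let $S$ be the unit sphere of $V$. Call a point *free* if its stabilizer in $\Gamma$ is trivial.

*Lemma 3* — Let $n\ge4$, let $B\subset S$ be $\Gamma$-invariant, and let $f:B\to S$ be $\Gamma$-equivariant. Let $\xi\in S$ be free, with $f^{-1}(\xi)$ finite. Let $U\subset B$ be a connected open subset of $S$ consisting of free points. Suppose that the local degrees of $f$ at the points of $A=f^{-1}(\xi)\cap U$ have sum zero. Then there is an equivariant homotopy from $f$ to a map $f'$ with $f'^{-1}(\xi)=f^{-1}(\xi)\setminus A$. The homotopy is constant outside a compact subset of $\Gamma U$ and near the remaining preimages.

PROOF : We may assume $A\ne\emptyset$. Since $\xi$ is free, its preimages lie in distinct orbits. Remove from $U$ the finite set $f^{-1}(\Gamma\xi)\setminus A$. What is left is connected, and so contains a smooth path through $A$.

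The free points of $S$ cover their orbit space, a manifold of dimension $n-1\ge3$. By general position we may perturb the path, keeping the points of $A$, so that its projection is an embedded arc. A thin neighbourhood of the path is then a closed ball $D\subset U$ with pairwise disjoint translates, such that

$$D\cap f^{-1}(\Gamma\xi)=A\subset\operatorname{int}D.$$

Put $Y=S\setminus\Gamma\xi$ and $X=Y\cup\{\xi\}$. Then $f$ maps $(D,\partial D)$ to $(X,Y)$. Both $X$ and $Y$ are simply connected. By excision, $H_j(X,Y)$ is zero for $j<n-1$ and is $\mathbb Z$ for $j=n-1$. The relative Hurewicz theorem (Hatcher 2002, Theorem 4.32) therefore gives $\pi_{n-1}(X,Y)\cong H_{n-1}(X,Y)$.

The class of $f|_D$ is the sum of the local degrees, which is zero. So $f|_D$ can be deformed into $Y$ while staying fixed on $\partial D$. Transport this deformation to the translates of $D$, and leave $f$ unchanged elsewhere. ∎

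For the rest of the paper $K$ is proper. Averaging an interior point gives a unit vector $u\in V^\Gamma\cap\operatorname{int}K$.

For each chamber $C'$, the free points of $S\cap C'\cap\operatorname{int}K$ form a connected open set, which we denote by $U(C')$. Indeed, $C'\cap\operatorname{int}K$ is an open convex cone meeting no mirror. Its points that are not free therefore lie in finitely many subspaces of codimension at least two.

*Theorem 2* — Let $K$ be proper, let $n\ge4$, and let $G$ be a $\Gamma$-equivariant homogeneous $R_0$-function of degree $\beta$. The following are equivalent.

(a) Some chamber index of $G$ is nonzero.

(b) $\operatorname{SOL}(G'+q)\ne\emptyset$ for every $q\in V$ and every $G'$ joined to $G$ by a homotopy of $\Gamma$-equivariant homogeneous $R_0$-functions of degree $\beta$.

PROOF : Homotopy invariance and Corollary 1 show that (a) implies (b). Suppose now that all chamber indices vanish. We deform $G$ on $B=K\cap S$, always extending by homogeneity.

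For $\delta>0$ and $x\in B$ put

$$\nu_\delta(x)=\Pi(x-\delta u)-(x-\delta u)\in K^*.$$

This map is equivariant. We claim that, for small $\delta$, all the maps $G-s\nu_\delta$ with $s\ge0$ are $R_0$. Otherwise there are $\delta_i\to0$, $s_i\ge0$ and $x^i\to x$ in $B$ with

$$G(x^i)=r^i+s_i\nu_{\delta_i}(x^i),\qquad r^i\in K^*,\quad\langle r^i,x^i\rangle=0.$$

Both summands lie in $K^*$, and pairing with $u\in\operatorname{int}K$ shows that both are bounded. The second is orthogonal to $\Pi(x^i-\delta_iu)$, which tends to $x$. Along a subsequence, both therefore converge to vectors of $K^*$ orthogonal to $x$. Then $x\in\operatorname{SOL}(G)$, a contradiction.

Fix such a $\delta$. If $x\in S\cap\partial K$, then $x-\delta u\notin K$, and so $\langle\nu_\delta(x),u\rangle>0$. Taking $s$ large, we may assume

$$\langle G(x),u\rangle<0\quad\text{for }x\in S\cap\partial K. \qquad\ldots(8)$$

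Property (8) and the $R_0$ property survive small uniform changes on $B$. After approximating, averaging and normalizing, we may also assume that $f=G|_B$ is a smooth map into $S$. Note that every map $B\to S$ satisfying (8) defines an $R_0$-function.

Choose a free regular value $\xi$ of $f$ with $\langle\xi,u\rangle>0$. By (8), $f^{-1}(\xi)$ is a finite subset of $\operatorname{int}K$. For $\varepsilon>0$ and $x\in\partial K$ we have $\langle G(x)-\varepsilon\xi,u\rangle<0$, so $G(x)-\varepsilon\xi\notin K^*$. Hence the solutions of $N_G(z)=\varepsilon\xi$ are exactly the points $\varepsilon^{1/\beta}x$ with $f(x)=\xi$. Near these points $N_G=G$, and the local degrees are those of $f$.

By Lemma 2(b), these local degrees have sum zero in each chamber. Apply Lemma 3 to each set $U(C')$ in turn. We obtain a map $f':B\to S$ that omits $\xi$, and (8) holds throughout the deformation.

Let $G'$ be the homogeneous extension of $f'$. By (8), $\operatorname{SOL}(G'-\xi)$ contains no boundary point of $K$. It contains no interior point, since $G'$ omits $\xi$. Thus (b) fails. ∎

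*Remark 2* : In this setting, any condition that is invariant under these homotopies and guarantees solvability for all $q$ must imply (a).

Moreover, the invariance of $h$ cannot be dropped from Corollary 1. Suppose $\operatorname{ind}G=0$, as in Example 2. Theorem 2 for the trivial group gives a homotopy $G_t$ and a vector $q$ with $G_1=G$ and $\operatorname{SOL}(G_0+q)=\emptyset$. As in Corollary 1, all the sets $\operatorname{SOL}(G_t+q)$ lie in some ball $\|x\|<r$. Let $\tau:\mathbb R_+\to[0,1]$ equal $0$ on $[0,r]$ and $1$ on $[r+1,\infty)$. Then $F(x)=G_{\tau(\|x\|)}(x)+q$ has no solution, although $F-G$ is bounded.

Finally we allow groups that are not generated by reflections. Call $G$ $\Gamma$-*regular* if it is a $\Gamma$-equivariant homogeneous $R_0$-function that is regular on $K^\Gamma$. The counterexamples below adapt the method of Avvakumov and Karasev (2021) and Avvakumov and Kudrya (2021), who alter the degree of a sphere map along orbits of coprime lengths. We must in addition keep all preimages of a point in one chamber, so that they can be removed.

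*Theorem 3* — Let $K$ be proper.

(a) $\operatorname{SOL}(G+q)\ne\emptyset$ for all $\Gamma$-regular $G$ and all $q\in V$ if and only if $V^{WP}=V^\Gamma$ for some prime $p$ and some Sylow $p$-subgroup $P$ of $\Gamma$.

(b) Every $\Gamma$-regular $G$ has nonzero index if and only if $V^P=V^\Gamma$ for some such $p$ and $P$.

When either condition fails, there is a polynomial counterexample to the corresponding assertion.

PROOF : Let $\Lambda=W$ in (a), and let $\Lambda$ be trivial in (b). Since $\Lambda$ is normal, $\Gamma$ acts on $V^\Lambda$. If $V^{\Lambda P}=V^\Gamma$, then Lemmas 1 and 2(d) give

$$\operatorname{ind}^\Lambda G\equiv\operatorname{ind}^\Gamma G=1\pmod p.$$

This proves sufficiency in (b). With Lemma 2(a) and Corollary 1, it proves sufficiency in (a).

Suppose now that $V^{\Lambda P}\ne V^\Gamma$ for all $p$ and $P$. Then also $V^P\ne V^\Gamma$ for all $p$ and $P$, and we claim that $n\ge4$. If not, $\Gamma$ acts faithfully on the space $E=u^\perp$ of dimension at most two. Then either $|\Gamma|\le2$, or $\Gamma$ contains a plane rotation of prime order. In both cases some Sylow subgroup has $V^P=V^\Gamma$, a contradiction.

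For each $p$ there is a nonzero vector in $V^{\Lambda P}$ orthogonal to $V^\Gamma$, and its orbit has length prime to $p$. Hence there are nonzero $z^1,\dots,z^l\in V^\Lambda\cap(V^\Gamma)^\perp$, with orbit lengths $m_j$, and integers $c_j$ such that

$$1+\sum_jc_jm_j=0. \qquad\ldots(9)$$

Identify $S$ with $E\cup\{\infty\}$ by stereographic projection from $-u$. This commutes with $\Gamma$, preserves the chambers, and sends $u$ to $0$. Rescale the $z^j$ to have small distinct norms. Choose $\varepsilon>0$ so that the closed balls of radius $2\varepsilon$ about the points of their orbits are disjoint, miss $V^\Gamma$, and correspond to subsets of $\operatorname{int}K$.

Define $f:S\to S$ to be the identity outside these balls. On the ball about $z=z^j$ put

$$f(z+v)=z+\frac{\varepsilon v}{\|v\|-\varepsilon},\qquad\varepsilon<\|v\|\le2\varepsilon. \qquad\ldots(10)$$

Inside the ball $\|v\|<\varepsilon$, choose $|c_j+1|$ disjoint closed balls of a small radius $\delta$ with centres on the line $\mathbb Rz$. On the one with centre $z'$ put

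$$f(z'+v)=\frac{Tv}{\delta-\|v\|},\qquad\|v\|<\delta. \qquad\ldots(11)$$

Here $T$ is the identity if $c_j+1>0$, and the reflection in $z^\perp$ if $c_j+1<0$. Put $f=\infty$ on the rest of the ball about $z$. This map is continuous and commutes with the stabilizer of $z$. It therefore extends equivariantly to the other balls.

Choose a free point $\xi\in S\cap\operatorname{int}K$ outside all the balls. Its preimages are:

* the point $\xi$ itself, with local degree $1$;
* one point in each annulus (10), with local degree $-1$;
* one point in each small ball (11), with local degree $\det T$.

By (9), these local degrees have sum zero.

Put $G(x)=\|x\|f(x/\|x\|)$ on $K$, with $G(0)=0$. Then $\|G(x)\|=\|x\|$, and $G(x)=x$ on $\partial K\cup K^\Gamma$. So $G$ is $\Gamma$-regular. Moreover $N_G(z)=\|z\|f(z/\|z\|)$ for all $z\ne0$, since both sides equal $z$ outside $\operatorname{int}K$. Thus $\operatorname{ind}G=0$, which settles (b).

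In case (a), all the centres lie in $V^W$, and $T$ fixes $(V^W)^\perp$ pointwise. By (10) and (11), the component of each preimage of $\xi$ orthogonal to $V^W$ is a positive multiple of that of $\xi$. All the preimages therefore lie in $U(C')$, where $C'$ is the chamber of $\xi$. Lemma 3 removes them without changing $f$ on $V^\Gamma$ or outside $\operatorname{int}K$. The resulting $G$ is still $\Gamma$-regular, and its normal map omits $\xi$. Hence $\operatorname{SOL}(G-\xi)=\emptyset$.

It remains to make $G$ polynomial. Take a $\Gamma$-invariant linear form $\ell$ that is positive on $K\setminus\{0\}$, and let $\Delta=\{x\in K:\ell(x)=1\}$. The properties we need are:

* $\Delta\cap\operatorname{SOL}(G)=\emptyset$, and $\langle x,G(x)\rangle>0$ on $\Delta\cap V^\Gamma$;
* in (a), $\Delta\cap\operatorname{SOL}(G-t\xi)=\emptyset$ for all $t\ge0$;
* in (b), $\operatorname{ind}G=0$.

In the second property only a bounded range of $t$ matters, because $\xi\in K$ and $\langle G(x)-t\xi,\xi\rangle<0$ on $\Delta$ for large $t$. All three properties depend only on $G|_\Delta$, and by compactness they survive small uniform changes of it. Approximate $G|_\Delta$ by a polynomial map and average over $\Gamma$. Then multiply its homogeneous parts by powers of $\ell$, so that they have a common positive degree. This gives the required counterexample. ∎

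*Remark 3* : Let $K=\mathbb R^n_+$ and let $\Gamma$ permute the coordinates. Call the orbits of $W$ on the coordinates *blocks*. A Sylow $p$-subgroup is transitive on a $\Gamma$-orbit exactly when the length of that orbit is a power of $p$. So the condition in (a) says that the orbits of $\Gamma$ on the blocks have lengths that are powers of one prime. The condition in (b) says the same of the orbits on the coordinates.

The full symmetric group has a single block, and so satisfies the condition in (a) for every $n$. When $n>1$ is not a prime power, it fails the condition in (b). In each such dimension there is therefore a homogeneous polynomial $R_0$-function of index zero that commutes with all permutations and has $G(e)>0$. The index criterion does not apply to it, while Corollary 1 solves its problem for every constant term. For the alternating group in the same dimensions the condition in (a) fails, so the corresponding existence statement is false.
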